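# Should a sampled kernel entry be used twice? Exact convergence factors for averaged alternating least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel approximation via alternating least squares (KALS) solves one least squares problem for each column of a random sample and averages the solution with the previous iterate. Since $K_{ij}=K_{ji}$, every computed entry can be mirrored into a second column for free. We ask whether it should be. For rank $r$ kernel matrices with concentrated leverage scores, $\log n\ll r\le n^{o(1)}$, and one reused sample of $cnr$ entries, we find the exact limiting local convergence factor of both choices. With mirroring, KALS converges locally for every $c>1$, which is the limit set by counting parameters. Without mirroring, it is unstable for $c<2$ and converges locally for $c>2$. For $c>(3+\sqrt5)/2$, however, mirroring makes it strictly slower.

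## 1 Introduction

The cost of approximating an $n\times n$ kernel matrix by $\hat U\hat U^T$, with $\hat U\in\mathbb R^{n\times r}$, depends on how many entries are evaluated and how many iterations are run. The KALS algorithm of Bhardwaj and Karnick [1] evaluates a random set $\Omega$ of entries once. It then repeatedly fits row $j$ of a new factor to the sampled entries of column $j$, and averages the new factor with the old one.

In the sampling model analysed in [1], the positions $(i,j)$ and $(j,i)$ are drawn independently. An evaluated entry is an equation between two rows of the factor, but the algorithm usually uses it to update only one of them. The apparent remedy is to mirror the sample, which doubles the data in each least squares problem without any new kernel evaluation.

In this paper we determine what mirroring does to local convergence. It halves the number of evaluations needed for stability. When the budget is large, it also nearly doubles the number needed to reach a given speed. Table 1 summarizes the result.

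| Sample | Limiting local factor | Stable when | Factor below $5/8$ when |
|---|---|---|---|
| One-sided | $\frac12+\frac1{2\sqrt{c-1}}$ | $c>2$ | $c>17$ |
| Mirrored | $\frac12+\frac{\sqrt{2c-1}}{2c}$ | $c>1$ | $c>16+4\sqrt{15}\approx31.5$ |

Table 1: KALS with $cnr$ kernel evaluations.

### 1.1 Literature Review

Building on Jain et al. [2], the paper [1] states a contraction factor of $5/8$. Its sample size grows like $nr^{4.5}\log n$, with further factors depending on coherence, conditioning and accuracy. The analyses of alternating least squares (ALS) in [2, 3] use a fresh sample in each iteration. Other nonconvex methods now come close to [4] or attain [5] the order $\mu nr\log n$, which is optimal over all $\mu$-incoherent matrices. These guarantees include initialization and cover more matrices than ours. They do not give exact rates or reach the regime $|\Omega|=O(nr)$.

Local rates of ALS have been studied for fully observed matrices [6] and for rank one completion [7]. Vu and Raich [8] express the rate of gradient descent as the spectral radius of a matrix depending on the instance. For hard thresholding, a large-size formula based on random matrix theory is given in [9]. Local uniqueness of a completion is a rigidity property [10], and Peled and Peleg [11] show that edge counting gives the threshold for generic rigidity of random graphs in high dimension. This is a qualitative counterpart of our threshold $c=1$, with no spectral gap. We know of no earlier exact rate for ALS with a reused random sample and growing rank.

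Leaving a sample unsymmetrized is known to help spectral estimators [12, 13]. Here the effect concerns a least squares iteration, and its sign depends on the budget.

Our proof adapts the non-backtracking trace method [14], the Gaussian limit of sums over cycles [15], and the inertia argument behind the Bethe Hessian [16].

## 2 The Two Methods

Let $K=UU^T$ have rank $r$, and let $u_1,\dots,u_n\in\mathbb R^r$ be the rows of $U$. Throughout, $n\to\infty$, $r/\log n\to\infty$ and $r=n^{o(1)}$. Fix $c>1$, and put each ordered pair in $\Omega$ independently with probability $cr/n$.

**Algorithm 1** KALS [1], with or without mirroring

1. *One-sided:* $S_j\leftarrow\{k:(k,j)\in\Omega\}$. *Mirrored:* $S_j\leftarrow\{k\ne j:(k,j)\in\Omega\text{ or }(j,k)\in\Omega\}$.
2. Initialize $\hat U$ by the Nyström method.
3. For all $j$, set $v_j\leftarrow\arg\min_v\sum_{k\in S_j}(K_{kj}-\hat u_k^Tv)^2$.
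4. For all $j$, set $\hat u_j\leftarrow(\hat u_j+v_j)/2$, and return to step 3.

Write $D_S=\sum_{k\in S}u_ku_k^T$. Differentiating the normal equations shows that the Jacobian of one iteration at $\hat U=U$ is $(I-N)/2$, where
$$(NX)_j=D_{S_j}^{-1}\sum_{k\in S_j}u_k\,u_j^Tx_k .$$
The space $\mathcal G=\{X:x_k=Mu_k\text{ for some }M\in\mathbb R^{r\times r}\}$ is invariant, and $N$ acts on it by $M\mapsto M^T$. We call the eigenvalues of $N$ on the quotient by $\mathcal G$ *nontrivial*.

Skew $M$ are rotations, which do not change $\hat U\hat U^T$. Symmetric $M$ are annihilated by the Jacobian. Hence the map induced on rank $r$ positive semidefinite matrices has a derivative at $K$ with spectral radius
$$R=\max\{|1-\lambda|/2:\lambda\text{ a nontrivial eigenvalue of }N\}.$$
This is the *local convergence factor*. The fixed point $K$ is attracting if $R<1$ and unstable if $R>1$.

### 2.1 Theoretical Analysis

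We treat both methods with the following notation. In each case $p=\Pr(k\in S_j)$ for $k\ne j$, and $r/(np)\to\alpha$.

| | $p$ | $\alpha$ | $\rho^2$ |
|---|---|---|---|
| One-sided | $cr/n$ | $1/c$ | $\alpha/(1-\alpha)$ |
| Mirrored | $1-(1-cr/n)^2$ | $1/(2c)$ | $\alpha(1-\alpha)$ |

Put $H^S_{ik}=u_i^TD_S^{-1}u_k$. These numbers depend only on the column space of $K$, and
$$\sum_{k\in S}(H^S_{ik})^2=H^S_{ii},\qquad \sum_{k\in S}H^S_{kk}=r.\tag{1}$$
A *$p$-random* set contains each index independently with probability $p$.

**Assumption (Flat leverage).** For every fixed $\epsilon>0$, with probability $1-n^{-\omega(1)}$ a $p$-random set $S$ has $D_S$ invertible and $|H^S_{kk}-\alpha/(1-\alpha)|\le\epsilon$ for all $k\notin S$.

Section 2.2 verifies this for several kernels. It places no condition on the nonzero eigenvalues of $K$.

**Theorem 1.** *Under flat leverage, the following limits hold in probability:*
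$$R_{\rm one\text{-}sided}\to\frac12+\frac1{2\sqrt{c-1}},\qquad R_{\rm mirrored}\to\frac12+\frac{\sqrt{2c-1}}{2c}.$$

The first limit is the smaller one exactly when $c^2-3c+1>0$, that is, when $c>(3+\sqrt5)/2$. The proof has three steps:

1. We build a centred matrix $B$, indexed by pairs, with spectral radius at most $\rho+o(1)$.
2. In the one-sided case, $B$ carries the nontrivial spectrum of $N$ and has an eigenvalue near $-\rho$.
3. In the mirrored case, errors also return along the entry that carried them, and the least nontrivial eigenvalue tends to $-2\rho$.

Below, w.h.p. means with probability tending to one. Constants may depend on $c$.

#### Step 1: A common spectral bound

Call $S$ *good* if $D_S$ is invertible and, up to an additive error $\delta_0$,

- $H^S_{kk}$ equals $\alpha$ for $k\in S$ and $\alpha/(1-\alpha)$ for $k\notin S$;
- $H^S_{ik}$ equals $0$ for all $i\ne k$.

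**Lemma 1 (Good sets).** *There is $\delta_0\to0$ such that, with probability at least $1-n^{-3}$, every set differing from a $p$-random set in at most two elements is good.*

*Proof.* Inserting or deleting four prescribed indices changes probabilities by a factor at most $n^4$. By a union bound, the conclusion of the assumption holds for all sets within four changes of $S$, with $\epsilon\to0$ slowly enough.

For $k\in T$, the Sherman–Morrison formula gives $H^T_{kk}=H^{T\setminus k}_{kk}/(1+H^{T\setminus k}_{kk})=\alpha+o(1)$. Inserting or deleting $i\ne k$ changes $H^T_{kk}$ by an amount of size $(H^T_{ik})^2/(1\pm H^T_{ii})$. This change is $o(1)$, so $H^T_{ik}=o(1)$. ∎

Let $\mathcal E$ be the event that every $S_j$ has the property in Lemma 1. It holds w.h.p., since $S_j$ is $p$-random, conditioned in the mirrored case on $j\notin S_j$.

Put $\xi_{jk}=\mathbf 1\{k\in S_j\}$. In the one-sided case define
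$$F(i,j,k)=h_j(i,k)-\mathbb Eh_j(i,k),\qquad h_j(i,k)=\xi_{jk}H^{S_j}_{ik}\mathbf 1\{S_j\text{ good}\}.$$
In the mirrored case define, for distinct $i,j,k$,
$$F(i,j,k)=(\xi_{jk}-p)\,w_j(i,k),\qquad w_j(i,k)=(1-\alpha)^2H_{ik}^{S_j\setminus\{i,k\}}\mathbf 1\{S_j\cup\{i,k\}\text{ good}\},$$
and set both to zero otherwise. The weight $w_j(i,k)$ is symmetric in $i,k$ and does not depend on $\xi_{ji}$ or $\xi_{jk}$. If $T=S_j\cup\{i,k\}$ is good, the Woodbury formula gives
$$w_j(i,k)=\frac{(1-\alpha)^2H^T_{ik}}{(1-H^T_{ii})(1-H^T_{kk})-(H^T_{ik})^2}=(1+o(1))H^T_{ik}.\tag{2}$$

In both cases the randomness of $F(i,j,k)$ comes only from $S_j$. There is $\delta\to0$ such that, for every outcome, $|w_j(i,k)|\le\delta$ and
$$|F(i,j,k)|\le(\xi_{jk}+p)\cdot\begin{cases}\delta,&i\ne k,\\ 3\rho/5,&i=k,\end{cases}\qquad\qquad \sum_kF(i,j,k)^2\le(\rho+\delta)^2.\tag{3}$$
The case $i=k$ matters only for one-sided samples, where $\alpha\le\rho/2$. For the last bound, (1) shows that the sampled indices contribute at most $H^{S_j}_{ii}$ in the one-sided case. In the mirrored case they contribute at most $(1+o(1))H^T_{ii}(1-H^T_{ii})$, with $T=S_j\cup\{i\}$. The centring terms have Euclidean norm $O(p\sqrt n)=o(1)$.

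Let $B$ be the matrix indexed by ordered pairs with $B_{(i,j),(j,k)}=F(i,j,k)$ and all other entries zero. A *walk* of length $s$ is a sequence $(i_0;i_1,\dots,i_{s+1})$, with weight $\prod_{t=1}^sF(i_{t-1},i_t,i_{t+1})$. It is *closed* if $(i_0,i_1)=(i_s,i_{s+1})$.

The edges of the walk are $i_ti_{t+1}$ for $1\le t\le s$. They are directed in the one-sided case. In the mirrored case they are undirected, and we keep only walks in which any three consecutive indices are distinct. The *excess* of a tuple of walks is the number of edges minus the number of vertices in the graph formed by their edges.

**Lemma 2 (Walks).** *Fix $q$, and prescribe the lengths of $q$ walks, with sum $s=O(\log n)$. Require each walk either to be closed or to have a prescribed $i_0$. Then*
$$\sum_{\text{tuples of excess }g}\big|\mathbb E[\text{product of the weights}]\big|\le\rho^s\,n^{-g+o(1)(g+2q)},$$
*where $o(1)$ is uniform in $g\ge-q$ and in the lengths.*

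*Proof.* Put $\gamma=g+2q\ge1$. Mark the endpoints of the walks and all vertices of total degree at least three. We have $\sum_v(\deg v-2)=2g$, and only endpoints can have degree one. So the number $b$ of marked vertices and the maximum degree are both at most $2\gamma$.

The edges split into $b+g\le3\gamma$ *chains* $v_0,\dots,v_\ell$ with marked ends and unmarked interior. Each walk is a succession of complete traversals of chains. There are $(s+q)^{O(\gamma)}=n^{o(\gamma)}$ marked graphs up to isomorphism. Fix one, together with walks covering it. We first sum over injective labellings of its vertices by $[n]$.

Suppose a chain with $\ell\ge3$ is traversed only once. In the one-sided case, exactly one factor depends on $S_{v_1}$, and it is centred. In the mirrored case, $\xi_{v_1v_2}$ occurs only through one factor $\xi_{v_1v_2}-p$. Either way the expectation vanishes. So we may assume that every chain with $\ell\ge3$ has multiplicity $m\ge2$.

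One traversal of a chain has weight at most $a\Phi$ in absolute value, where
$$\Phi=(\xi_{v_0v_1}+p)\prod_{t=1}^{\ell-1}|F(v_{t-1},v_t,v_{t+1})|.$$
Here $a=\rho$ if the traversal starts a walk or its first step returns to the preceding vertex, and $a=\delta$ otherwise. In the mirrored case the same bound covers reverse traversals, by the symmetry of $w_j$.

We bound the sum of $\mathbb E\prod\Phi^m$ over labellings in three stages, using $\mathbb E(\xi+p)^m\le3p$.

- In each chain with $\ell\ge2$, bound the last factor of $\Phi$ by $\rho(\xi_{v_{\ell-1}v_\ell}+p)$. These last-edge variables are independent of each other and of everything that remains. Integrating each gives at most $3p\rho^m$.
- In each chain with $\ell\ge3$, sum over $v_{\ell-1},\dots,v_2$ in this order, dropping their distinctness. By (3) and $m\ge2$, each sum is at most $(\rho+\delta)^m$ for every outcome.
- Integrate the first-edge variables, which are independent. Then sum over the marked vertices, and over $v_1$ in each chain with $\ell\ge2$.

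The result is at most $n^b(9np^2)^{b+g}=n^{-g+o(\gamma)}$, times a factor $\rho+\delta$ for each step leaving an unmarked vertex.

It remains to sum over the walks on the fixed graph. Each has at most $2s$ possible first steps. A step from an unmarked vertex is forced. At a marked vertex, the factors $a$ of all continuations add up to at most $\rho+2\gamma\delta$. The total is therefore at most
$$(2s)^q(\rho+2\gamma\delta)^s\le(2s)^q\rho^se^{2\gamma\delta s/\rho}=\rho^sn^{o(\gamma)}.\qquad∎$$

**Corollary 1 (Spectral radius).** *W.h.p. the spectral radius of $B$ is at most $\rho+o(1)$.*

*Proof.* Take $s=\lceil L\log n\rceil$. Lemma 2 with $q=2$, summed over $g$ and $i_0$, gives $\mathbb E\|B^s\|_F^2\le n^{3+o(1)}\rho^{2s}$. So w.h.p. $\|B^s\|_F\le n^2\rho^s$, and the radius is at most $\rho e^{2/L}$. The constant $L$ is arbitrary. ∎

#### Step 2: The one-sided sample

Put $\beta_{jk}=\xi_{jk}\mathbf 1\{S_j\text{ good}\}D_{S_j}^{-1}u_k$. Its mean $\bar\beta_k$ does not depend on $j$. Let $\tilde N$ have blocks $(\beta_{jk}-\bar\beta_k)u_j^T$. Since $F(i,j,k)=u_i^T(\beta_{jk}-\bar\beta_k)$, the matrices $B$ and $\tilde N$ are products of the same two matrices in opposite orders. They have the same nonzero eigenvalues.

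On $\mathcal E$ we have $((N-\tilde N)X)_j=(\sum_k\bar\beta_kx_k^T)u_j$, so $N-\tilde N$ maps into $\mathcal G$. Thus $N$ and $\tilde N$ agree on the quotient by $\mathcal G$. Also $\sum_k\bar\beta_ku_k^T=\Pr(S\text{ good})I$, so the eigenvalues of $\tilde N$ on $\mathcal G$ have modulus at most $n^{-3}$. Above this modulus, the eigenvalues of $B$ are exactly the nontrivial eigenvalues of $N$.

It remains to find an eigenvalue near $-\rho$. Let $G_{ik}=\rho^{-2}\mathbb EF(i,j,k)^2$, which does not depend on $j$, and put
$$\kappa_\ell=\sum_{i_1,\dots,i_\ell\text{ distinct}}\ \prod_{t\in\mathbb Z/\ell}G_{i_{t-1}i_{t+1}}.$$

**Lemma 3 (Cycles).** *Uniformly for $\ell=O(\log n)$, we have $\kappa_\ell\le n^{o(1)}$, and the terms containing a prescribed index contribute at most $n^{-1+o(1)}$. If also $\ell\ge3$, then $\kappa_\ell\ge n^{-o(1)}$.*

*Proof.* By (3), $G$ has entries at most $3p$ and row sums at most $1+o(1)$. So the entries of $G^m$ are at most $n^{-1+o(1)}$ for $1\le m=O(\log n)$. Without distinctness, the sum defining $\kappa_\ell$ equals $\operatorname{tr}G^\ell$ for odd $\ell$ and $(\operatorname{tr}G^{\ell/2})^2$ for even $\ell$. This gives both upper bounds. Splitting at a repeated index likewise bounds the terms with repetitions by $n^{-1+o(1)}$. It now suffices to show $\operatorname{tr}G^m\ge n^{-o(1)}$ for $2\le m=O(\log n)$.

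Call $S$ *sturdy* if $S$ and all $S\cup\{k\}$ are good. For $p$-random $S$, consider the matrix with entries
$$\rho^{-2}(1-\alpha)^2p\ \mathbb E\big[(H^S_{ik})^2;\ i,k\notin S,\ S\text{ sturdy}\big].$$
It is positive semidefinite by the Schur product theorem, and its diagonal is $O(p)$. Its off-diagonal part $A$ therefore satisfies $A\succeq-O(p)I$.

Substitute $T=S\cup\{k\}$ and use $H^T_{ik}=H^S_{ik}/(1+H^S_{kk})$. For $i\ne k$ and $p$-random $T$, this gives
$$A_{ik}=(1+o(1))\,\rho^{-2}\,\mathbb E\big[(H^T_{ik})^2;\ k\in T,\ i\notin T,\ T\setminus k\text{ sturdy}\big].$$
Since $(\mathbb Eh_j(i,k))^2\le p\,\mathbb Eh_j(i,k)^2$, we get $A_{ik}\le(1+o(1))G_{ik}$. By Lemma 1 and (1), the row sums of $A$ are $1-o(1)$, so its top eigenvalue is at least $1-o(1)$. Hence $\operatorname{tr}A^m\ge(1-o(1))^m-n\,O(p)^m\ge n^{-o(1)}$, and the same bound follows for $G$. ∎

**Lemma 4 (One-sided edge).** *For every $\epsilon>0$, w.h.p. $B$ has an eigenvalue within $\epsilon$ of $-\rho$.*

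*Proof.* Fix $L\ge8$ and put $s_0=\lceil L\log n\rceil$. Let
$$f(z)=\big(z(1-z)/2\big)^{s_0}=\sum_{s=s_0}^{2s_0}f_sz^s,\qquad Z=\operatorname{tr}f(B/\rho).$$
Note that $\sum|f_s|=1$. For fixed $q$, expand $\mathbb EZ^q$ over $q$-tuples of closed walks. Each component of the resulting graph is strongly connected. So the excess is nonnegative, and it is zero only for a union of vertex-disjoint directed cycles. By Lemma 2, positive excess contributes at most $n^{-1+o(1)}$.

For excess zero, the expectation factors over vertices. There are $n^{o(1)}$ ways to group the walks into cycles and to choose the cycle lengths and relative starting points. Consider a cycle of length $\ell$ that is traversed $m$ times in total, so that $m\ell\ge s_0$.

- If $m=1$, it contributes zero.
- If $m\ge3$, use $|F|\le2\rho/3$. Its sum over labels is at most $(2/3)^{(m-2)\ell}\kappa_\ell\le(2/3)^{s_0/3}\kappa_\ell\le n^{-1+o(1)}$.
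- If $m=2$, either one walk goes round twice or two walks go round once. These cases sum to $\mu=\sum_\ell f_{2\ell}\kappa_\ell$ and $\sigma^2=\sum_\ell\ell f_\ell^2\kappa_\ell$ respectively.

By Lemma 3, dropping the disjointness of different cycles costs $n^{-1+o(1)}$. What remains is a sum over partitions of the walks into singletons and pairs. Thus
$$\mathbb EZ^q=\mathbb E(\mu+\sigma\zeta)^q+O(n^{-1/2}),$$
where $\zeta$ is standard normal. Lemma 3 and $\sum f_s^2\ge1/(s_0+1)$ give $|\mu|\le n^{o(1)}$ and $n^{-o(1)}\le\sigma\le n^{o(1)}$. By the method of moments, $(Z-\mu)/\sigma$ tends in law to $\zeta$. In particular, $|Z|\ge1/n$ w.h.p.

As $B$ has $n^2$ eigenvalues, one of them, say $\rho z$, has $|f(z)|\ge n^{-3}$. This gives $|z||1-z|\ge2e^{-3/L}$. Corollary 1 gives $|z|\le1+o(1)$. For large $L$, these inequalities force $z$ to be as close to $-1$ as we wish. ∎

Corollary 1 and Lemma 4 give $R\to(1+\rho)/2$, which is the first limit in Theorem 1.

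#### Step 3: The mirrored sample

Work on $\mathcal E$, and let $e$ be the number of sampled unordered pairs. On vectors indexed by the $2e$ sampled ordered pairs $(j,k)$, let $J$ swap $(j,k)$ and $(k,j)$. Let $\Pi$ be the block diagonal orthogonal projection whose $j$th block is $(H^{S_j}_{ik})_{i,k\in S_j}$.

The map $X\mapsto(x_j^Tu_k)_{(j,k)}$ identifies $N$ with $\Pi J\Pi$ on the range of $\Pi$. So the eigenvalues of $N$ lie in $[-1,1]$, and $R$ is determined by the least nontrivial one.

By Jordan's lemma on two projections, the space splits orthogonally into common invariant subspaces of $\Pi$ and $J$ of dimension one or two. The two-dimensional ones correspond to the eigenvalues $\lambda\in(-1,1)$ of $N$, and on them
$$\Pi=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad J=\begin{pmatrix}\lambda&\sqrt{1-\lambda^2}\\\sqrt{1-\lambda^2}&-\lambda\end{pmatrix}.\tag{4}$$

**Lemma 5 (No outliers).** *For every $\epsilon\in(0,1-2\rho)$, w.h.p. all nontrivial eigenvalues of $N$ exceed $-2\rho-\epsilon$.*

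*Proof.* Let $\nu$ count the eigenvalues of $N$ that are at most $-2\rho-\epsilon$. Rotations supply $\binom r2$ of them, so we must show $\nu\le\binom r2$. Since $\alpha<1/2$, we can fix $t<1/\rho$ with
$$t\alpha<1<t(1-\alpha),\qquad 1/t+t\rho^2\le2\rho+\epsilon/2.$$

Now consider vectors indexed by *all* ordered pairs of distinct indices, viewed as matrices with zero diagonal. Extend $J$ as transposition. Put $\Xi=\operatorname{diag}(\xi_{jk}-p)$ and $(Wy)_{ji}=\sum_kw_j(i,k)y_{jk}$, so that $B=JW\Xi$. By Corollary 1, the symmetric matrices
$$Q_\tau=J\Xi^{-1}+\tau W=J(I+\tau B)\Xi^{-1},\qquad0\le\tau\le t,$$
are w.h.p. all nonsingular. Hence $Q=Q_t$, like $Q_0$, has exactly $\binom n2$ positive eigenvalues. We construct a large subspace on which $Q$ is positive definite.

*Sampled pairs.* By (2), for distinct $i,k\in S_j$ and $H=H^{S_j}$,
$$w_j(i,k)=\frac{1-\alpha}{1-H_{ii}}\,H_{ik}\,\frac{1-\alpha}{1-H_{kk}}+O(|H_{ik}|^3).$$
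The error has row sums $O(\delta_0)$ by (1). So the restriction of $Q$ to sampled pairs is within $o(1)$ in norm of $Q'=J+t(\Pi-\alpha I)$.

On a block (4), $Q'$ has trace $t(1-2\alpha)>0$ and determinant $-1-t\lambda-t^2\rho^2$. It always has one positive eigenvalue, and it has two when $\lambda\le-2\rho-\epsilon$. On a one-dimensional block, it is positive if $J=1$ or $\Pi=1$. All these eigenvalues are bounded away from zero. As $J$ has $e$ positive eigenvalues on sampled pairs, we obtain a subspace of dimension $e+\nu$ on which
$$y^TQy\ge c_0\|y\|^2$$
for a constant $c_0>0$.

*Unsampled pairs.* A change of basis lets us assume $U^TU=I$. Put $P=UU^T$. For $p$-random $S$ we have $\mathbb E\,u_k^TD_Su_k=p\|u_k\|^2$, and $\|u_k\|^4\le H^S_{kk}\,u_k^TD_Su_k$ whenever $S$ is good. Hence $\|u_k\|^2=O(p)$.

Let $P_j$ project onto the column space of $U$ after the rows in $S_j\cup\{j\}$ are set to zero. Since $|S_j|=O(r)$ by (1), we get $\|P_j-P\|\le n^{-1/2+o(1)}$.

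Let $Y$ range over skew matrices supported on unsampled pairs with $U^TYU=0$. This space has dimension at least $\binom n2-e-\binom r2$. Put $\eta=n^{-1/4}$, and define $z$ row by row as
$$z_j=Y_j-(1-\eta)P_jY_j.$$
The map $Y\mapsto z$ is injective, $z$ is supported on unsampled pairs, and $\|z\|\le\|Y\|_F$. Moreover $\psi_j=U^Tz_j$ satisfies $\|\psi_j\|\le\eta\|Y_j\|$.

Skewness and $PYP=0$ give $2\|YP\|_F^2\le\|Y\|_F^2$. Therefore
$$-\operatorname{tr}\big[(Y-(1-\eta)YP)^2\big]=\|Y\|_F^2-2(1-\eta)\|YP\|_F^2\ge\eta\|Y\|_F^2.$$
Replacing $P$ by $P_j$ in row $j$ costs at most $n^{-1/2+o(1)}\|Y\|_F^2$. Since $\Xi=-p$ on unsampled pairs, $z^TJ\Xi^{-1}z\ge\frac{\eta}{2p}\|Y\|_F^2$.

On these pairs, each block of $W$ is a positive semidefinite matrix with its bounded diagonal removed. So $z^TWz\ge-C\|Y\|_F^2$.

*Cross terms.* For $i\in S_j$, Sherman–Morrison gives
$$(Wz)_{ji}=(1-\alpha)^2\,u_i^TD_{S_j}^{-1}\psi_j\,/\,(1-H^{S_j}_{ii}).$$
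The sum of squares over $i\in S_j$ is $O(\psi_j^TD_{S_j}^{-1}\psi_j)$. This is $O(n\|\psi_j\|^2)$, because $\operatorname{tr}D_{S_j}^{-1}=\sum_{k\le n}H^{S_j}_{kk}=O(n)$. Altogether,
$$(y+z)^TQ(y+z)\ge c_0\|y\|^2-C\sqrt n\,\eta\,\|y\|\|Y\|_F+\Big(\frac\eta{2p}-C\Big)\|Y\|_F^2.$$
The right side is positive definite, since $\eta/p=n^{3/4-o(1)}$ and $n\eta^2=n^{1/2}$. Comparing dimensions gives $(e+\nu)+\binom n2-e-\binom r2\le\binom n2$, as required. ∎

**Lemma 6 (Mirrored edge).** *For every $\epsilon>0$, w.h.p. $N$ has a nontrivial eigenvalue within $\epsilon$ of $-2\rho$.*

*Proof.* On a block (4), $J(\Pi-\alpha I)$ has trace $\lambda$ and determinant $\rho^2$. Adding the one-dimensional blocks gives an identity of Ihara–Bass type,
$$\operatorname{tr}\big(J(\Pi-\alpha I)\big)^s=2\rho^s\sum_\lambda\mathsf T_s\Big(\frac\lambda{2\rho}\Big)+(e-nr)\big(\alpha^s+(-\alpha)^s\big).$$
Here $\mathsf T_s$ is the Chebyshev polynomial, and the sum runs over all $nr$ eigenvalues of $N$.

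Fix $s\ge1$. Replacing $\Pi-\alpha I$ by the off-diagonal part of $\Pi$ changes the left side by $o(nr)$. The new trace is a sum of terms bounded by one, indexed by closed non-backtracking walks in the sample graph. Such a walk uses at least as many edges as vertices, so the expected number of terms is $O((np)^s)=o(n)$.

Also $e/(nr)\to c$ and $(\alpha/\rho)^2=1/(2c-1)$. The average of $\mathsf T_s(\lambda/2\rho)$ therefore tends to $0$ for odd $s$, and to $-(c-1)(2c-1)^{-s/2}$ for even $s$. So the eigenvalue distribution converges in probability to the law of $2\rho\cos\phi$, where $\phi\in(0,\pi)$ has density
$$\frac1\pi\Big(1-2(c-1)\sum_{m\ge1}(2c-1)^{-m}\cos2m\phi\Big)>0.$$
This is a Kesten–McKay law. A positive fraction of the eigenvalues lies within $\epsilon$ of $-2\rho$, and only $r^2=o(nr)$ eigenvalues are trivial. ∎

Lemmas 5 and 6 give $R\to(1+2\rho)/2$. This completes the proof of Theorem 1.

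**Corollary 2 (Instability despite local uniqueness).** *Let $1<c<2$, and assume flat leverage at both sampling densities. W.h.p. $K$ is isolated among the rank $r$ positive semidefinite matrices that agree with it on $\Omega$. Nevertheless, it is unstable for one-sided KALS, even if step 4 uses $(1-\theta)\hat u_j+\theta v_j$ with any $\theta\in(0,1]$.*

*Proof.* Every nearby completion is a fixed point of the mirrored iteration, for which $K$ is attracting. In the one-sided case $\rho>1$, so Lemma 4 gives a nontrivial $\lambda$ with $\operatorname{Re}\lambda<-1$. The Jacobian eigenvalue $1-\theta-\theta\lambda$ then has real part greater than one. ∎

### 2.2 Examples and Numerical Values

**Lemma 7 (Flat kernels).** *Let $u_i=Ax_i$, where $A$ is invertible and the $x_i$ are i.i.d. with $\mathbb Exx^T=I$. Suppose that:*

*(i) $\mathbb E\langle x,v\rangle^4=O(1)$ uniformly over unit vectors $v$;*

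*(ii) for fixed $\epsilon>0$, $\Pr(|x^TMx-\operatorname{tr}M|>\epsilon r)=n^{-\omega(1)}$ uniformly over symmetric $M$ with $\|M\|\le1$.*

*Then almost surely the sequence of kernel matrices has flat leverage at both densities.*

*Proof.* We may take $A=I$. All events below have probability $1-n^{-\omega(1)}$ jointly over the data and $S$. Markov's inequality and the Borel–Cantelli lemma then give the claim. Condition on $|S|=(1+o(1))r/\alpha$.

We first show $D_S\succeq c_1rI$ for a constant $c_1>0$, using the small-ball method [17]. Let $D'$ be the sum of the first $r$ terms of $D_S$. For a small constant $\eta$, put $\tau=\operatorname{tr}(D'+\eta rI)^{-1}$. Sherman–Morrison and (ii) give
$$r-\eta r\tau=\sum_{i\le r}\frac{q_i}{1+q_i},\qquad q_i=x_i^T(D'-x_ix_i^T+\eta rI)^{-1}x_i=\tau+o(1).\tag{5}$$
So $\eta\tau(1+\tau)=1+o(1)$, and $\tau\le2/\sqrt\eta$.

Let $V$ be the set of unit vectors with $v^TD'v\le\eta r$. Given $D'$, any random vector $y$ with $\mathbb Eyy^T=I$ satisfies
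$$\mathbb E\sup_{v\in V}|\langle y,v\rangle|\le\sqrt{2\eta r\tau}\le2\eta^{1/4}\sqrt r.$$
Consider $\sum\min(|\langle x_i,v\rangle|,1)$ over the remaining $|S|-r$ points. Its mean is at least a constant times $r$, by (i) and the Paley–Zygmund inequality. Its expected maximal deviation over $V$ is $O(\eta^{1/4}r)$, by symmetrization and contraction [18]. For small $\eta$, the bounded differences inequality shows that the sum is at least a constant times $r$ throughout $V$. Cauchy–Schwarz gives $v^TD_Sv\ge c_1r$ on $V$, and other unit vectors already have $v^TD'v>\eta r$.

The same bound holds for each $D_{S\setminus i}$. We may therefore repeat (5) with all of $S$ and $\eta=0$. For $\tau=\operatorname{tr}D_S^{-1}$, it gives $\tau/(1+\tau)=\alpha+o(1)$. Finally, (ii) gives $H^S_{kk}=\tau+o(1)$ for $k\notin S$. ∎

The linear kernel on Gaussian data, with any nonsingular covariance, satisfies the lemma by the Hanson–Wright inequality.

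For nonlinear examples, take uniform data in $\{\pm1\}^d$ with $\log n\ll d\le n^{o(1)}$, and fix a degree $\ell\ge1$. Let the feature vector $x$ list the multilinear monomials of degree at most $\ell$. Both the polynomial kernel $(1+\langle\cdot,\cdot\rangle)^\ell$ and the degree $\ell$ truncation of the RBF kernel have the form $u=Ax$ with $A$ positive diagonal.

Condition (i) is then Bonami's inequality, with constant $9^\ell$. For (ii), let $x^{(a)}$ keep only the monomials containing bit $a$. Flipping that bit replaces $x$ by $x-2x^{(a)}$. We have $\|x^{(a)}\|^2\le\ell r/d$ and $\sum_a\|(Mx)^{(a)}\|^2\le\ell r$. So the squared changes of $x^TMx$ over all bits sum to at most $64\ell^2r^2/d$. Concentration on the cube [18, Ch. 5] bounds the probability in (ii) by $2\exp(-\epsilon^2d/(64\ell^2))$.

| $c$ | 1.5 | 2 | $(3+\sqrt5)/2$ | 5 | 17 |
|---|---|---|---|---|---|
| One-sided | 1.207 | 1.000 | 0.809 | **0.750** | **0.625** |
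| Mirrored | **0.971** | **0.933** | 0.809 | 0.800 | 0.669 |

Table 2: Limiting factors evaluated from Theorem 1. These are not experimental measurements.

These conclusions persist for kernel matrices $K'$ of any rank that are sufficiently close to $K$, with the sample held fixed. If $R>1$, continuity of eigenvalues makes every nearby fixed point unstable. If $R<1$, the implicit function theorem gives an attracting fixed point with nearly the same factor. The Nyström start lies in its basin when the landmark block of $K$ has rank $r$, because that start is continuous in $K'$ and exact at $K$.

## 3 Conclusion

We determined the local convergence factor of KALS from one reused sample, with and without mirroring. For local speed, an entry should be used twice below $\frac{3+\sqrt5}2\,nr$ kernel evaluations and once above that budget.

The analysis does not estimate the size of the basin of attraction. It also does not compare the accuracy of the two limits when $K$ is only approximately of rank $r$, where the extra equations may favour mirroring. A further question is whether giving the mirrored entries a weight between zero and one improves on both methods.
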